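# Solving Systems of Random Quadratic Equations in Linear Time via Cascaded Amplitude Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fastest known solvers for $m$ Gaussian equations $\psi_i=|\langle a_i,x\rangle|$ in $n$ real unknowns, including stochastic truncated amplitude flow (STAF), are described as linear-time. Yet they pass over the data about $\log n$ times to initialize, and $B=\lceil\log(1/\epsilon)\rceil$ times to reach accuracy $\epsilon$. This paper asks how long the problem really takes. A two-stage solver, *cascaded amplitude flow* (CAF), is shown to run in time $O(n^2\log\log(1/\epsilon))$ on a machine with $\Theta(\log(n/\epsilon))$-bit words, once $m/n$ exceeds a constant. For $\epsilon\ge n^{-1/\log\log n}$ its running time is $O\big(n^2/(1+\epsilon^2\log\min\{m/n,n\})\big)$, and no algorithm improves on this by more than a constant factor. Signals with few bits per entry are recovered exactly in time $O(n^2)$. Finally, when $m=\Theta(n)$ and a matrix–vector product with $b$ correct bits costs $b$, the optimal cost of refinement is $B\log_2B+O(B)$. CAF attains it, including the leading constant.

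**Keywords:** phase retrieval, orthogonality-promoting initialization, mixed precision, query complexity.

## 1 Introduction

Consider recovering $x\in\mathbb R^n$, up to sign, from

$$\psi_i=|a_i^{T}x|,\qquad 1\le i\le m, \tag{1}$$

where the $a_i\sim\mathcal N(0,I_n)$ are independent and form the rows of $A$. The scale is fixed by assuming $1/2\le\|x\|\le2$. The goal is a vector $z$ with $\operatorname{dist}(z,x):=\min\|z\pm x\|\le\epsilon$, where $0<\epsilon\le1/4$.

Wang, Giannakis and Chen [1] designed STAF to make both stages of a nonconvex solver cheap. They aim for an initialization that costs about one scan of the selected data, and they describe their overall complexity $O(n^2\log(1/\epsilon))$ as optimal. No lower bound accompanies this description. Moreover, their guarantee for the initialization assumes a starting vector that already has constant correlation with the desired eigenvector. Producing one from a random start takes order $\log n$ further passes.

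This suggests a question. *Can (1) be solved in the time needed to read the relevant data once, and how much of the data is relevant?*

*Notation.* Logarithms are to base 2, except $\ln$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\circ$ is the entrywise product. For a subspace $V$, $P_V$ and $P_V^\perp$ are the projections onto $V$ and its orthogonal complement. Set $\operatorname{sign}(0)=1$. The letters $c,C$ denote positive universal constants that may change between occurrences, and $n$ is sufficiently large. Throughout,

$$B=\lceil\log(1/\epsilon)\rceil,\qquad m'=\min\{m,\lfloor n^{3/2}\rfloor\},\qquad \Lambda=\log(m'/n).$$

### 1.1 Prior Art

Truncated Wirtinger flow [2], truncated amplitude flow [3], reshaped Wirtinger flow [4] and the randomized Kaczmarz method [5] solve (1) from $O(n)$ equations. Each gains a constant number of bits per pass after a spectral initialization. Gauss–Newton methods [6] need only $O(\log\log(1/\epsilon))$ iterations, but each iteration solves a least-squares problem. I know of no earlier bound below $n^2\log(n/\epsilon)$ for the whole task.

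Results on neighboring problems make both logarithms look unavoidable. Finding a leading eigenvector requires $\Omega(\log n)$ matrix–vector products, even with a constant eigengap [7]. Related lower bounds for linear systems appear in [8]. A learner with $O(n^2)$ bits of memory needs $\Omega(n\log(1/\epsilon))$ fresh Gaussian linear equations [9]. These results count products or samples, however, and do not bound running time.

**Table 1: Running time for $m=\Theta(n)$, with $\Theta(\log(n/\epsilon))$-bit words**

| Algorithm | Initialization | Refinement |
|---|---|---|
| Gradient and Kaczmarz methods [2–5] | $O(n^2\log n)$ | $O(n^2B)$ |
| STAF [1], as stated there | warm start assumed | $O(n^2B)$ |
| This paper | $O(n^2)$ | $O\big(n^2+n^2\frac{B\log B}{B+\log n}\big)$ |

The algorithm below uses several known ideas.

- Initializing from the rows with extreme magnitudes is due to [3, 10]. The logarithmic gain from extreme samples also appears in correlation estimation [11].
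- Random rounding as a spectral approximation is from [12]. Table-based products go back to the Four Russians and mailman methods [13].
- Refinement at doubling precisions is Kiełbasiński's binary cascade for linear systems [14], and it is close to on-line multiplication [15]. Two-level low-precision variance reduction appears in [16], and solvers with inexact products are studied in [17].

Lower bounds for regression with partly observed rows, in a different model, appear in [18].

### 1.2 This Paper

The paper makes three contributions. First, CAF removes the factor $\log n$ and reduces $\log(1/\epsilon)$ to at most $\log\log(1/\epsilon)$. Second, a lower bound valid for all algorithms determines the time complexity of (1) for $\epsilon\ge n^{-1/\log\log n}$. At fixed accuracy this complexity *decreases* as equations are added, down to $\Theta(n^2/\log n)$. Third, the precision schedule of CAF is proved optimal, with its leading constant, among solvers that use approximate matrix–vector products.

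*Paper outline.* Section 2 develops the algorithm. Section 3 states the results and Section 4 proves them. Three supporting propositions are proved in the Appendix.

## 2 Algorithm: Cascaded Amplitude Flow

Time is measured on the standard word RAM. Arithmetic, shifts, bitwise operations, comparisons, memory accesses and drawing a random word each take one step. The word length $w$ is a power of two with

$$C_0\log(n/\epsilon)\le w\le n, \tag{2}$$

where $C_0$ is a large constant. Each $a_{ij}$ and $\psi_i$ occupies one word, rounded down to a multiple of $2^{-w/2}$.

The usual operation counts also presuppose words of about $\log(n/\epsilon)$ bits. Thus all rows of Table 1 refer to the same machine.

### 2.1 Stochastic Truncated Amplitude Flow

STAF first selects the $\lceil m/6\rceil$ rows with the largest $\psi_i/\|a_i\|$ and computes their principal direction by a variance-reduced method. It then applies truncated single-row versions of the update

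$$z\leftarrow z-\tfrac1mA^{T}\big(Az-\psi\circ\operatorname{sign}(Az)\big). \tag{3}$$

Sampling rows makes each step cheap, but about $n$ steps are needed to gain one bit. CAF instead makes steps cheap by using few bits of every entry.

### 2.2 Quantized Orthogonality-promoting Initialization

Selecting rows by $\psi_i$ alone means that discarded rows are never read. The selected rows have $\psi_i^2\gtrsim\Lambda$, so fewer than $n$ of them suffice. Their entries can even be rounded to integers, which makes a power iteration cheaper by a factor $\log n$.

**Algorithm 1: Quantized initialization**

*Input:* a target accuracy $\delta\le1$ with $\delta^2\Lambda\ge C_1$.

1. Let $I$ index the $N=\lceil C_1n/(\delta^2\Lambda)\rceil$ largest of $\psi_1,\dots,\psi_{m'}$.
2. Read the rows in $I$. Round each entry to a neighboring integer, independently and without bias, obtaining $K\in\mathbb Z^{N\times n}$.
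3. Draw $u$ uniformly from $\{1,\dots,n^{10}\}^n$.
4. Repeat $\lceil5\log n\rceil$ times: replace $u$ by $K^TKu$, rescale by a power of two so that $n^{10}\le\|u\|_\infty<2n^{10}$, and round to integers.
5. Output $z_0=\big(\frac1{m'}\sum_{i\le m'}\psi_i^2\big)^{1/2}u/\|u\|$.

**Proposition 1.** *For a suitable constant $C_1$, with probability $1-O(n^{-3})$, Algorithm 1 runs in time $O(n^2/(\delta^2\Lambda))$ and $\operatorname{dist}(z_0,x)\le\delta$.*

### 2.3 Cascaded Gradient Stage

This stage uses only the first $M=C_2n$ equations, and $A$ then denotes their $M\times n$ matrix. A *$b$-bit product* $[Av]_b$ is any vector satisfying

$$\big\|[Av]_b-Av\big\|\le2^{-b}\sqrt M\,\|v\|. \tag{4}$$

The product $[A^Tv]_b$ is defined in the same way.

**Proposition 2.** *With probability $1-O(n^{-3})$, after $O(n^2)$ preprocessing, every $b$-bit product with $b\le w/16$ can be computed in time $O(n^2(b+\log w)/w)$.*

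In (3), the product with $A^T$ needs only constant precision. The product $Az$ must be as accurate as the current iterate. CAF therefore obtains it by correcting an earlier value, using more bits when that value is older. Let $\ell(t)$ be the largest power of two dividing $t$. The constants $C_2,r_0,b_0$ are fixed in Section 4.1.

**Algorithm 2: Cascaded amplitude flow (CAF)**

1. If $\epsilon^2\Lambda\ge C_1$, return the output of Algorithm 1 with $\delta=\epsilon$.
2. Otherwise obtain $z_0$ from Algorithm 1 with $\delta=r_0$, and set $p_0=[Az_0]_{B+b_0}$.
3. For $t=0,\dots,B-1$, compute
$$p_t=p_{t-\ell}+\big[A(z_t-z_{t-\ell})\big]_{2\ell+\log\ell+b_0}\qquad(\text{if }t\ge1,\text{ with }\ell=\ell(t)), \tag{5}$$
$$z_{t+1}=z_t-\tfrac1M\big[A^T\big(p_t-\psi\circ\operatorname{sign}(p_t)\big)\big]_{b_0}. \tag{6}$$
4. Output $z_B$.

## 3 Main Results

**Theorem 1 (Running time).** *There is a constant $c_0$ such that the following holds for $m\ge c_0n$, every fixed $x$, and $w$ as in (2). With probability at least $1-1/n$, CAF returns $z$ with $\operatorname{dist}(z,x)\le\epsilon$ in time*

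$$O\left(\frac{n^2}{1+\epsilon^2\Lambda}+n^2\,\frac{B\log B}{w}\right). \tag{7}$$

Since $B\le w$, this is always $O(n^2\log\log(1/\epsilon))$. For digital signals, such as 8-bit images, the dependence on accuracy disappears.

**Corollary 1 (Exact recovery).** *Suppose that $x\in h\mathbb Z^n$ for a known power of two $h$, and that $\|x\|_\infty\le2^kh$ with $k\log k\le\log n$. If $m\ge c_0n$ and $2C_0\log n\le w\le n$, then $\pm x$ can be recovered exactly in time $O(n^2)$, with probability at least $1-2/n$.*

The first term in (7) cannot be improved, even with unlimited computation.

**Theorem 2 (Entries that must be read).** *There are constants $\epsilon_0,c>0$ with the following property for $m\ge2n$ and $\epsilon\le\epsilon_0$. Suppose a randomized algorithm adaptively reads at most $Q$ of the numbers $a_{ij},\psi_i$, each to infinite precision. If it attains $\operatorname{dist}(z,x)\le\epsilon$ with probability at least $1/2$ for every unit vector $x$, then*

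$$Q\ge\frac{c\,n^2}{1+\epsilon^2\Lambda}.$$

If $B\log B=O(w)$, the first term of (7) dominates, because $\Lambda\le w$ and $\epsilon^2B\log B=O(1)$. Hence, for $m\ge c_0n$ and $n^{-1/\log\log n}\le\epsilon\le\epsilon_0$, the time complexity of (1) is

$$\Theta\left(\frac{n^2}{1+\epsilon^2\log\min\{m/n,n\}}\right).$$

The factor $B\log B$ has a meaning that does not depend on the machine. Consider a solver that knows $\psi$ and a point $z_0$ with $\|z_0-x\|\le r_0$. It may compute without limit, but it accesses $A$ only through an oracle for $[Av]_b$ and $[A^Tv]_b$, defined by (4) with $M=m$. It chooses $v$ and an integer $b\ge1$ adaptively, and pays $b$ per query.

Let $\mathrm{Cost}(\epsilon)$ be the least budget with which some randomized solver reaches accuracy $\epsilon$ with probability at least $1/2$, for every $x$, every $z_0$ and every valid oracle.

**Theorem 3 (Optimal total precision).** *Fix $\alpha\ge C_2$. There is $C_\alpha$ such that, for large $n$, $C_2n\le m\le\alpha n$ and $B\log B\le n/4$,*

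$$\big|\mathrm{Cost}(\epsilon)-B\log_2B\big|\le C_\alpha B.$$

*The upper bound is attained by (5)–(6).*

For comparison, iterating (3) at full precision costs order $B^2$.

## 4 Proofs

Two standard facts are used [19].

**(F1)** For $n_1\ge n_2$, the singular values of an $n_1\times n_2$ standard Gaussian matrix lie within $\sqrt{n_2}+t$ of $\sqrt{n_1}$, with probability at least $1-2e^{-t^2/2}$.

**(F2)** An $n_1\times n_2$ matrix with independent centered entries bounded by $\beta$ has norm at most $C\beta\sqrt{n_1+n_2}$, with probability at least $1-2e^{-n_1-n_2}$.

### 4.1 Proof for Theorem 1

Put $\kappa=1/50$.

**Proposition 3 (Local error contraction).** *There are constants $C_2$ and $r_0\le1/2$ such that, for $M\ge C_2n$, the following holds with probability $1-Ce^{-cM}$. Let $r\le r_0$, and let $z,p,q$ be any vectors with*

$$\|z-x\|\le r,\qquad\|p-Az\|\le\kappa r\sqrt M,\qquad\|q-A^Tg\|\le\kappa\sqrt M\|g\|,$$

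*where $g=p-\psi\circ\operatorname{sign}(p)$. Then $\|z-q/M-x\|\le r/5$.*

Choose $b_0$ with $(4+3/r_0)2^{-b_0}\le\kappa$. Choose $c_0\ge C_2$ so that $r_0^2\Lambda\ge C_1$.

If $\epsilon^2\Lambda\ge C_1$, Theorem 1 follows from Proposition 1. Otherwise that proposition gives $\|z_0-x\|\le r_0$ in time $O(n^2)$, after replacing $x$ by $-x$ if necessary.

*Accuracy.* Put $r_t=2^{-t}r_0$, and assume inductively that $\|z_s-x\|\le r_s$ for all $s\le t$. Unroll (5) along the sequence $t=t_0>t_1>\dots>0$, where $t_{j+1}=t_j-\ell_j$ and $\ell_j=\ell(t_j)$. The $\ell_j$ are strictly increasing powers of two. Therefore $t-t_{j+1}<2\ell_j$, and

$$\|z_{t_j}-z_{t_{j+1}}\|\le2r_{t_{j+1}}\le2\cdot4^{\ell_j}r_t.$$

Adding the errors (4), including that of $p_0$, gives

$$\frac{\|p_t-Az_t\|}{\sqrt M}\le3\cdot2^{-B-b_0}+\sum_j\frac{2^{1-b_0}r_t}{\ell_j}\le\Big(\frac3{r_0}+4\Big)2^{-b_0}r_t\le\kappa r_t.$$

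Proposition 3 now applies. Storing $\psi$ and $z_{t+1}$ with $w/2$ fractional bits adds an error $O(\sqrt n\,2^{-w/2})$, which is below $r_B/100$ by (2). Thus $\|z_{t+1}-x\|\le r_{t+1}$, and finally $\|z_B-x\|\le\epsilon$.

*Cost.* At most $B/2^{\nu+1}+1$ indices $t<B$ have $\ell(t)=2^\nu$. Consequently $\sum_t2\ell(t)\le B\log B+5B$, and also $\sum_t\log\ell(t)\le B$. The precisions of all $2B$ products therefore sum to at most

$$B\log B+CB. \tag{8}$$

Each precision is at most $3B+b_0\le w/16$. By Proposition 2, the stage takes time $O\big(n^2+n^2B(\log B+\log w)/w\big)$. If $B\le\sqrt w$, then $B\log w/w=O(1)$. Otherwise $\log w\le2\log B$. This proves (7). ∎

*Proof of Corollary 1.* Since $\|x\|\ge1/2$, we have $h\sqrt n\ge2^{-k-1}$. Run CAF with $\epsilon=\min\{r_0/2,h\sqrt n\}$, which takes time $O(n^2)$. Round the output to $h\mathbb Z^n$. Rounding at most doubles the distance to $x$.

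Continue with steps (6), rounding to the grid after each one, and compute the products as follows.

- Maintain $p=Az$ at full stored precision, updating only the columns where $z$ changes.
- For $A^T$, use an unbiased integer rounding of a large constant multiple of $A^T$. By (F2) and Lemma 1 of the Appendix, this gives $b_0$-bit products in time $O(n^2/\log n)$.

By Proposition 3, each step halves the error bound $r$, which starts at $2\epsilon\le2h\sqrt n$. The vector $z-x$ has at most $r^2/h^2$ nonzero entries, so the updates of $p$ cost $O(n^2)$ in total. After $O(\log n)$ steps $r<h$, and then $z=x$. ∎

### 4.2 Proof for Theorem 2

A fully read row is an exact equation and carries infinite information about $x$. The proof therefore charges such rows by dimension, and charges individual entries by relative entropy.

*The prior.* Let $d=\lfloor n/3\rfloor$ and $\rho=\epsilon/\eta$, where $\eta$ is a small constant chosen below. Take $\epsilon_0$ small enough that $\rho\le1/2$. Assume $Q\le d^2/2$, since otherwise the claim holds. Let

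$$x=(\beta\mathbf 1_{2d},\ \rho u,\ 0),\qquad2d\beta^2=1-\rho^2.$$

Here $u$ is uniform on the unit sphere of $\mathbb R^d$, conditioned on $\|u\|_\infty\le2/\sqrt d$. The conditioning event has probability at least $4^{-d}$, because it holds for a normalized Gaussian vector whose entries all have modulus in $[1,2]$. On success, the algorithm determines $\pm u$ to within $\eta$.

*A more generous experiment.* Split the first $3d$ entries of $a_i$ into blocks $e_i,f_i,c_i\in\mathbb R^d$. Given $x$, the rows are i.i.d., and the first $2d$ entries of each row are exchangeable given everything else. After relabeling, we may thus assume that the algorithm touches only the first $m_1=\min\{m,Q\}$ rows. We may also assume that it reads all of $e_i$ before any entry of $f_i$. It then reaches $f_i$ in at most $Q/d\le d/2$ rows.

Define

$$\zeta_i=\beta\mathbf 1^Tf_i\sim\mathcal N(0,v_0),\qquad v_0=\tfrac{1-\rho^2}2\in[\tfrac38,\tfrac12],\qquad y_i=\zeta_i+\rho\,c_i^Tu.$$

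Reveal every $e_i$ and $y_i$ for free. They determine $\psi$ and are independent of $u$. Also reveal the leftover coordinates and the component of each $f_i$ orthogonal to $\mathbf 1$, which are independent of everything else.

When the algorithm first reaches $f_i$, let it read the rest of $c_i$ and tell it $c_i^Tu$. This determines $\zeta_i$, and hence $f_i$. The algorithm now reads at most $2Q$ entries of the vectors $c_i$, and learns $c_i^Tu$ for at most $d/2$ fully read rows.

Let $\mathbb P$ be the joint law of $u$ and the transcript. Let $\mathbb P_0$ be the corresponding law when the $c_i$ are standard Gaussian and independent of $u$ and the free data.

*Success is rare under $\mathbb P_0$.* Under $\mathbb P_0$, the algorithm learns about $u$ only through at most $d/2$ adaptive linear measurements. First take $u$ unconditioned, and complete the measurements to $\lfloor d/2\rfloor$ orthonormal ones. By rotation invariance, the unmeasured component of $u$ has a uniform direction, and its length has the same law as for fixed measurements.

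This length is below $\sqrt\eta$ with probability at most $(C\sqrt\eta)^{d/2}$. If it is larger, the component lies within $\eta$ of a prescribed point with probability at most $(C\sqrt\eta)^{d/2-1}$. For small $\eta$, success therefore has probability at most $8^{-d}$. Conditioning $u$ raises this to at most $2^{-d}$.

Success has $\mathbb P$-probability at least $1/2$. Data processing gives

$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)\ge\tfrac d2\ln2-\ln2\ge d/4. \tag{9}$$

*Each read contributes little.* In the chain rule for relative entropy, only reads of entries $c_{ij}$ contribute. Indeed, each revealed $c_i^Tu$ is a function of $u$ and earlier reads.

Suppose that the entries of $c_i$ indexed by $S$ have been read, and that $c_{ij}$ is next. Put

$$R=y_i-\rho\sum_{l\in S}c_{il}u_l,\qquad v=v_0+\rho^2\sum_{l\notin S}u_l^2\in[\tfrac38,1].$$

Given $u$ and the past, $c_{ij}$ has law $\mathcal N(\rho u_jR/v,\ 1-\rho^2u_j^2/v)$ under $\mathbb P$, and law $\mathcal N(0,1)$ under $\mathbb P_0$. Since $u_j^2\le4/d$, the read contributes at most $C\rho^2(1+R^2)/d$.

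Moreover, $\mathbb E[\zeta_i\mid u,\text{past}]=v_0R/v$. By Jensen's inequality, $R^2\le8\,\mathbb E[\zeta_i^2\mid u,\text{past}]$. If $N_i\le d$ counts the reads in $c_i$, it follows that

$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)\le\frac{C\rho^2}d\,\mathbb E\sum_{i\le m_1}N_i(1+\zeta_i^2).$$

Take $L=\ln\min\{m/d,d\}\le3\Lambda$, so that $m_1e^{-L}\le d$. Since $\mathbb E(\zeta_i^2-L)_+\le2e^{-L}$,

$$\mathbb E\sum_iN_i\zeta_i^2\le2QL+d\sum_{i\le m_1}\mathbb E(\zeta_i^2-L)_+\le2QL+2d^2.$$

Together with (9), this yields $d/4\le C\rho^2(Q\Lambda/d+d)$. For small $\epsilon_0$ the last term is absorbed on the left. Hence $Q\ge cd^2/(\epsilon^2\Lambda)$. ∎

### 4.3 Proof for Theorem 3

Section 4.1 uses the products only through (4), so the upper bound is (8).

For the lower bound, consider a solver with budget at most $B\log B\le n/4$. It makes at most $n/4$ queries, each of precision at most $n$. Fix a unit vector $z_0$ and draw $x\sim\mathcal N(z_0,r_0^2I/(4n))$, with density $\pi$. Then $\|x-z_0\|\le r_0$ with probability $1-o(1)$. Give the solver the signed data $y=Ax$.

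Let $W$ be an independent $m\times n$ matrix of standard Brownian motions. Answer queries of precision $b$ with the matrix

$$A_b=A+W(s_b),\qquad s_b=4^{-b}/9.$$

By (F1), this oracle is valid for all $b\le n$ with probability $1-o(1)$.

Call a query *forward* if it is a product with $A$ rather than $A^T$. Let $v_1,\dots,v_J$ be the forward queries, with precisions $b_1,\dots,b_J$. Let $v_{J+1}$ be the output. Measure progress by

$$Z_t=\operatorname{span}(v_1,\dots,v_t),\qquad D_t=-\log\|P_{Z_t}^\perp x\|.$$

The key fact is that a run of $b$-bit queries gains only about $b$ bits, however long the run is.

**Proposition 4.** *There is $\Gamma=\Gamma(\alpha)>0$ such that, with probability $1-o(1)$,*

$$D_t-D_s\le\max_{s<i<t}b_i+\Gamma\qquad\text{for all }0\le s<t\le J+1, \tag{10}$$

*where an empty maximum is zero.*

*Proof.* Replace $y$ by $Ax+\tau\omega$, with $\omega\sim\mathcal N(0,I_m)$ independent. Given $x$ and $(A_b)_{b\le n}$, the vector $Ax$ is a nondegenerate Gaussian. The replacement therefore changes the law of $(x,(A_b)_{b\le n},y)$ by a total variation that tends to zero with $\tau$. It suffices to prove a bound uniform in $\tau>0$.

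Fix $0\le j\le n$ and $1\le t\le n$. Write

$$A=\frac{A_j}{1+s_j}+\sigma G,\qquad\sigma^2=\frac{s_j}{1+s_j},$$

where $G$ is standard Gaussian and independent of $A_j$. Note that $2^{-j}/4\le\sigma\le1$.

Reveal $A_j$, the increments of $W$ after time $s_j$, the bridge of $W$ on $[0,s_j]$, and the solver's coins. These are independent of $(G,x,\omega)$, and they determine all answers of precision at most $j$. An answer of higher precision is determined by them together with the exact product, which we also reveal.

Stop the solver when it has chosen $v_t$, or when it halts if that is earlier. Let $\mathcal F$ consist of $y$ and everything revealed so far. Let $V$ and $U$ be the spans of the answered forward and transposed queries of precision above $j$. We claim that, for some $\eta=\eta(\alpha)\in(0,1/2]$,

$$\Pr\big(t\le J+1,\ \|P_{Z_t}^\perp x\|\le\eta\sigma\|P_V^\perp x\|\big)\le Ce^{-cn}. \tag{11}$$

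*The posterior.* The matrix $\bar A=A-\sigma P_U^\perp GP_V^\perp$ is $\mathcal F$-measurable. Consider first a reference law under which $y$ is an independent standard Gaussian vector. Each exact product is then a linear observation of $G$, chosen from earlier observations. By successive Gaussian conditioning, given $\mathcal F$ the block $P_U^\perp GP_V^\perp$ is still standard Gaussian, and $x$ independently has density $\pi$.

Changing back to the true law by Bayes' rule, the posterior density of $x$ is proportional to $\pi(x)$ times the density at $y$ of

$$\mathcal N\big(\bar Ax,\ \tau^2I+\sigma^2\|P_V^\perp x\|^2P_U^\perp\big).$$

Let $Y=Z_t+\bar A^TU$. This subspace contains $V$ and has dimension at most $n/2$. Condition also on $x^\circ=P_Yx$, and put $\rho=\|P_V^\perp x^\circ\|$. The factor of the likelihood along $U$ is now constant. Thus $h=x-x^\circ\in Y^\perp$ has density proportional to

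$$f(h)=\pi(x^\circ+h)\,\gamma(h)^{-(m-\dim U)}\exp\left(-\frac{\|P_U^\perp(y-\bar A(x^\circ+h))\|^2}{2\gamma(h)^2}\right),$$

where $\gamma(h)^2=\tau^2+\sigma^2(\rho^2+\|h\|^2)$.

*The posterior is spread out.* Outside an event of probability $Ce^{-cn}$, we have $\|A\|,\|G\|,\|\omega\|\le3\sqrt m$ and $\|x\|\le2$. Then

$$\|\bar A\|\le6\sqrt m,\qquad\|y-\bar Ax\|=\|\tau\omega+\sigma P_U^\perp GP_V^\perp x\|\le6\sqrt m\,\gamma(h).$$

Suppose that the event in (11) also occurs. Then $\|h\|^2\le\eta^2\sigma^2(\rho^2+\|h\|^2)$, so $\|h\|\le2\eta\sigma\rho$. For every $h'\in Y^\perp$ with $\|h'\|\le\sigma\rho$, it follows that

$$\gamma(0)\le\gamma(h')\le2\gamma(0),\qquad\|y-\bar A(x^\circ+h')\|\le24\sqrt m\,\gamma(0),\qquad\|x^\circ+h'\|\le4.$$

Hence $f$ varies by a factor of at most $e^{Cm}$ on the ball of radius $\sigma\rho$.

This last property depends only on $(\mathcal F,x^\circ)$. Whenever it holds, comparing volumes bounds the conditional probability of $\|h\|\le2\eta\sigma\rho$ by $e^{Cm}(2\eta)^{n/2}$. (If $\rho=0$, the probability is zero.) Since $m\le\alpha n$, a small $\eta$ gives (11).

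Take a union bound over $j$ and $t$. Given $s<t$, use $j=\max_{s<i<t}b_i$. Then $V\subseteq Z_s$, so $\|P_{Z_t}^\perp x\|\ge\eta2^{-j-2}\|P_{Z_s}^\perp x\|$. This is (10) with $\Gamma=\log(4/\eta)$. ∎

It remains to sum the precisions. Put $\varphi(L)=L\log(L/(4\Gamma))+\Gamma$. Define $\Phi=0$ on $[0,2\Gamma]$ and $\Phi=\max\{\varphi,0\}$ beyond. The function $\varphi$ is convex and increasing on $[2\Gamma,\infty)$, with $\varphi(2\Gamma)<0$. So $\Phi$ is convex and nondecreasing.

On the event (10), we show by induction on $t-s$ that

$$\sum_{s<i<t}b_i\ge\Phi(D_t-D_s). \tag{12}$$

Let $L=D_t-D_s$. There is nothing to prove if $L\le2\Gamma$. Otherwise (10) supplies an index $i$ with $s<i<t$ and $b_i\ge L-\Gamma$.

- If $L<4\Gamma$, then $b_i\ge\Gamma\ge\Phi(L)$.
- If $L\ge4\Gamma$, split the interval at $i$. By induction and convexity, the sum is at least
$$L-\Gamma+2\Phi(L/2)\ge L-\Gamma+2\varphi(L/2)=\varphi(L)=\Phi(L).$$

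With positive probability, (10) holds, $\|x\|\ge1/2$, and the solver succeeds. Then $D_{J+1}-D_0\ge B-2$. By (12), the budget is at least $\Phi(B-2)\ge B\log B-C_\alpha B$. ∎

## 5 Concluding Remarks

The complexity $n^2\log(1/\epsilon)$ is not optimal for (1). Down to accuracy $n^{-1/\log\log n}$, the system can be solved in time proportional to the number of entries that any algorithm must read. Beyond that range, the overhead is $O(\log\log(1/\epsilon))$.

Two limitations remain. The overhead is proved necessary only for solvers that use approximate products, so an unrestricted word-RAM algorithm might avoid it. Also, the constants have not been optimized and no simulations were run. In particular, $c_0$ is far above the ratio $2.3$ observed for STAF. Reaching such ratios in linear time, and treating complex measurements, are natural next steps.

## Appendix: Proofs of Propositions 1–3

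### A.1 Proof of Proposition 1

**Lemma 1.** *Let $K$ be an $n_1\times n_2$ integer matrix with $n/\log n\le n_1,n_2\le Cn$ and $\sum|K_{ij}|\le Cn_1n_2$. After $O(n_1n_2)$ preprocessing, $Kv$ can be computed exactly in time $O(n_1n_2/\log n)$, for any $v$ with $O(w)$-bit entries.*

*Proof.* Let $k=\lfloor(\log n)/4\rfloor$. Encode an integer $a$ by a sign bit, $|a|$ ones and a zero. The whole matrix takes $O(n_1n_2)$ bits. Only $O(n_1n_2/k)$ entries have codes longer than $k$, and these are multiplied directly.

Cut the rest of each row greedily into runs of consecutive entries whose total code length is at most $k$. A run that does not end its row exceeds $k$ bits together with the next entry. So there are $O(n_1n_2/k)$ runs. Store the starting column and code string of each.

Given $v$, tabulate the partial inner product for every starting column and every valid string of at most $k$ bits. This takes time $O(n_2k2^k)=O(n^{5/4}\log n)$. Each run then costs one lookup. ∎

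Note that $n/\log n\le N\le n$. Let $\bar x=x/\|x\|$ and $\xi_i=a_i^T\bar x$.

*The selected matrix.* Since $\Lambda\ge C_1$ is large, $\Pr(|\xi_i|\ge\sqrt\Lambda)\ge2\cdot2^{-\Lambda}=2n/m'$. By Chernoff's bound, at least $n$ indices pass this threshold with probability at least $1-e^{-n/4}$. Allowing for the rounding of $\psi$,

$$\|\xi_I\|\ge\tfrac12\sqrt{N\Lambda}\ge\frac{\sqrt{C_1n}}{2\delta}.$$

The set $I$ depends only on $\xi$. The components of the selected rows orthogonal to $\bar x$ are therefore still independent Gaussians. By (F1) and (F2), with probability $1-Ce^{-cn}$,

$$K=\xi_I\bar x^T+E,\qquad\|E\|\le C\sqrt n\le\tfrac\delta{50}\|\xi_I\|,$$

provided that $C_1$ is large.

Hence the two largest singular values of $K$ satisfy $\sigma_2/\sigma_1\le1/49$. Let $v$ be the top right singular vector, and write $\sigma_1v=K^Tv'$ with $\|v'\|=1$. Projecting this identity orthogonally to $\bar x$ gives $\sin\angle(v,\bar x)\le\|E\|/\sigma_1\le\delta/49$.

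*The power iterations.* Let $\tau$ be the tangent of the angle between $u$ and the line $\mathbb Rv$. Some coordinate of $v$ has modulus at least $n^{-1/2}$. Conditioning on the other coordinates of the initial $u$ shows that $\Pr(|u^Tv|\le n^{6.5})\le3n^{-3}$. Outside this event, $\tau\le n^4$ initially.

Multiplication by $K^TK$ divides $\tau$ by at least $4$, and rounding turns $u$ by an angle of at most $n^{-9}$. Each step thus maps $\tau$ to at most $\tau/2+n^{-8}$. At the end, $\tau\le2/n$.

The norm estimate is within $n^{-1/4}$ of $\|x\|$ with probability $1-2e^{-c\sqrt n}$. Since $\delta\ge(\log n)^{-1/2}$, it follows that $\operatorname{dist}(z_0,x)\le\delta$.

*Time.* With probability $1-e^{-cn}$ we have $\max_{i\le m'}|\xi_i|\le\sqrt n$. Then $\|K\|_F\le C\sqrt{Nn}$, and so $\sum|K_{ij}|\le CNn$. Lemma 1 applies to $K$ and $K^T$, and the $O(\log n)$ products cost $O(Nn)$ in total. Selection takes time $O(m')=O(Nn)$. ∎

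### A.2 Proof of Proposition 2

Only $A$ is treated, since the argument for $A^T$ is the same. With probability $1-O(n^{-3})$, all entries lie in $(-w,w)$ and $\|A\|\le3\sqrt M$.

*Rounding the matrix.* Let $k$ be a power of two with $\log w\le k\le w/4$. Cut $[-w,w)$ into $2^k$ equal cells. Let $F_k$ be the matrix of cell indices, which the stored entries determine. Let $\hat A_k$ be the matrix of cell midpoints, an entrywise affine function of $F_k$.

On the grid extended to $\mathbb R$, the rounding error is almost everywhere an odd function, bounded by $w2^{-k}$. So (F2) gives $\|A-\hat A_k\|\le Cw2^{-k}\sqrt M$ for all such $k$, with probability $1-e^{-cn}$.

*Rounding the vector.* Given $v\ne0$, let $L$ be a power of two in $[w\|v\|/\sqrt n,\ 2w\|v\|/\sqrt n)$. At most $n/w^2$ coordinates have $|v_j|\ge L$, and these are multiplied directly by the stored columns. Truncate the other coordinates toward zero to multiples of $L2^{-k}$, and multiply the result by $\hat A_k$.

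The total error is at most $Cw2^{-k}\sqrt M\|v\|$. Thus (4) holds for the least power of two $k\ge b+\log(Cw)$, and this $k$ is at most $w/4$. After separating signs and the affine offset, it remains to compute $F_ku$ for $u\in\{0,\dots,2^k-1\}^n$.

*The product.* Pad the number of rows to a multiple of $w$. Store each column of $F_k$ in fields of $4k$ bits, with $w/(4k)$ fields per word. Multiplying a word by $u_j$ multiplies all its fields at once. A sum of $w\le2^k$ such products causes no carry between fields.

Process the columns in batches of $w$, unpacking the $M$ sums after each batch. The time is $O(Mnk/w)$.

*Preprocessing.* Level $k=w/4$ has one entry per word and takes time $O(Mn)$ to build. Lower levels follow from $F_k=\lfloor F_{2k}/2^k\rfloor$. Take two words from one column at level $2k$. Shift each right by $k$ bits and keep the low $k$ bits of every field. Shift the second word left by $4k$ bits and add the two.

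This produces a level-$k$ word in $O(1)$ steps. The rows are permuted in the same way in every column, and the permutation is recorded once. Level $k$ costs $O(Mnk/w)$, and these costs sum to $O(Mn)$. ∎

### A.3 Proof of Proposition 3

Choose $\theta\in(0,1)$ with $\theta\ln(e/\theta)\le\kappa^2/16$. For large $C_2$, the following hold with probability $1-Ce^{-cM}$:

1. $\|A^TA/M-I\|\le\kappa$, by (F1).
2. Every submatrix $A_S$ with at most $\theta M$ rows has $\|A_S\|\le\kappa\sqrt M$. This follows from (F1) with $t=\kappa\sqrt M/2$ and a union bound.
3. At most $\theta M/2$ indices have $\psi_i\le\theta/8$, by Chernoff's bound.

Set $r_0^2=\theta^3/512$ and $e=p-Ax$. Then $\|e\|\le2r\sqrt M$, and $|g_i|=\big||p_i|-\psi_i\big|\le|e_i|$.

Let $S=\{i:\psi_i\operatorname{sign}(p_i)\ne a_i^Tx\}$ be the set of wrong signs. On $S$ we have $\psi_i\le|e_i|$. Hence

$$|S|\le\theta M/2+64\|e\|^2/\theta^2\le\theta M,\qquad\|A_Sx\|\le\|e\|.$$

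Since $g_i=e_i+2a_i^Tx$ on $S$ and $g_i=e_i$ elsewhere,

$$z-\frac qM-x=\Big(I-\frac{A^TA}M\Big)(z-x)-\frac{A^T(p-Az)}M-\frac{2A_S^TA_Sx}M-\frac{q-A^Tg}M.$$

The four terms have norms at most $\kappa r$, $2\kappa r$, $4\kappa r$ and $2\kappa r$. Their sum is $9\kappa r<r/5$. ∎
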